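# A Backward Stable Method for Indefinite Least Squares Problems with Insertion and Deletion of Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu's method solves one indefinite least squares problem with $m$ equations and $n$ unknowns backward stably in $O(mn^2)$ flops. We extend this guarantee to arbitrary sequences of insertions and deletions of equations of either sign. In working precision, a change costs $O(n^2\log 2\bar m)$ amortized flops, where $\bar m$ is the largest number of equations, and a solution costs $O(n^2)$ flops. If $m\ge n$, no overflow or underflow occurs, and $\eta=O(n^{5/2}\log^2(2m)\,\mathbf u)$ is small, the computed solution satisfies the normal equation of a problem within relative distance $\eta$ of the current one. It is the minimizer of that problem if the current one satisfies the definiteness condition by a comparable margin. The bound depends neither on the number of earlier changes nor on the size of the deleted equations. For insertions only, a variant needs $O(n^2)$ storage and $O(n^2)$ flops per equation.

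**Keywords.** Indefinite least squares, updating, downdating, plane rotation, backward stability

**AMS subject classification.** 65F20, 65F25, 65G50

## 1 Introduction

An *equation* is a triple $(a,\beta,\sigma)$ with $a\in\mathbb R^n$, $\beta\in\mathbb R$ and $\sigma=\pm1$. Given $m$ equations, let $A$ have the rows $a_i^T$, and let $b=(\beta_i)$ and $\Sigma=\operatorname{diag}(\sigma_i)$. The indefinite least squares (ILS) problem is

$$\min_x\,(Ax-b)^T\Sigma(Ax-b). \tag{1}$$

Let $A_+$ and $A_-$ consist of the rows of positive and negative sign. The minimizer exists and is unique exactly when $A^T\Sigma A$ is positive definite, that is, when

$$\mu(A):=\min_{\|x\|=1}\bigl(\|A_+x\|-\|A_-x\|\bigr)>0. \tag{2}$$

It is then the solution of the normal equation $A^T\Sigma(Ax-b)=0$. As in [17], we call a method backward stable if its computed solution satisfies

$$(A+\Delta A)^T\Sigma\bigl((A+\Delta A)\hat x-(b+\Delta b)\bigr)=0 \tag{3}$$

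with relatively small $\Delta A$ and $\Delta b$.

For a single problem there are three standard direct methods. Chandrasekaran, Gu and Sayed [5] factor $A=ZR$ with orthonormal $Z$ and solve a system with the matrix $Z^T\Sigma Z$. Their method is backward stable. Bojanczyk, Higham and Patel [3] use the cheaper hyperbolic QR factorization and prove a mixed backward-forward result. Xu [17] normalizes $A$ before the hyperbolic factorization and proves (3) to first order, at a cost between the other two. A backward stable method for the equality constrained problem is given in [12].

In recursive estimation and moving window computations, one has a sequence of problems that differ by single equations. Restarting the method of [5] or [17] costs $O(mn^2)$ flops each time. The established alternatives lose either the guarantee or the speed.

The triangular factor can be updated and downdated in $O(n^2)$ flops, but the classical downdating algorithms are not backward stable. Stewart [16] shows that two of them satisfy a weaker, relational, form of stability.

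For $\Sigma=I$ one may instead store the orthogonal factor. A deletion then costs $O(m^2)$ flops [9, 13], or $O(mn)$ flops with a thin factor [6, 1]. However, the errors made while an equation was present remain after it has left. For example, a rotation that triangularizes the rows $(1,K)$ and $(1,\alpha)$ combines $K$ with $\alpha$. If $K$ is huge, $\alpha$ is lost, and deleting the first row does not restore it. One can avoid this by keeping a tree of QR factorizations [7] and recomputing a path after each change, but that costs $O(n^3\log m)$ flops.

We obtain (3), with perturbations measured against the current data only, in $O(n^2\log m)$ amortized flops per change. We know of no published method that does so, even for $\Sigma=I$. The method maintains the quantities of [5].

**Definition 1** *A triple $(R,M,f)$ is a* reduced form *of $(A,b,\Sigma)$ if $R$ is upper trapezoidal and, for some $Z$ with $\min(m,n)$ orthonormal columns,*

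$$A=ZR,\qquad M=Z^T\Sigma Z,\qquad f=Z^T\Sigma b.$$

If $My=f$ and $Rx=y$, then $x$ satisfies the normal equation. A reduced form exists whether or not (2) holds, so the intermediate problems need not be definite.

The equations will be the leaves of a tree, and each node will hold a reduced form of the equations below it. The equations are also divided into blocks $B_0,B_1,\dots$. Large equations are kept in blocks of low index, which are recomputed so often that their rounding errors never outlive the data that justify them.

**Algorithm 1.** *At time $t=0$, put the initial equations in $B_0$ and perform Steps 2 and 3 with $k=\infty$. For change number $t\ge1$, let $2^k$ be the largest power of two dividing $t$.*

*Step 1.* For an insertion, put the new equation in $B_0$. For a deletion, remove the equation and update the nodes above it by plane rotations.

*Step 2.* Pool the blocks $B_0,\dots,B_k$ and rank their equations by decreasing weight $\omega=fl(a^Ta)$. Re-form these blocks by sending the equation of rank $i$ to the block with index
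$$\min\{k,\ \max\{0,\lceil\log_2 i\rceil-2\}\}.$$

*Step 3.* Construct the nodes that belong to the re-formed blocks, and refresh any other nodes that are due.

*Step 4.* When a solution is wanted, solve $My=f$ and $Rx=y$ at the root.

Section 2 specifies these steps. Throughout, the arithmetic operations and the square root have relative error at most $\mathbf u$, comparisons are exact, and there is no overflow or underflow. We write $\|\cdot\|$ for the 2-norm and $\|\cdot\|_F$ for the Frobenius norm. Every $O(\cdot)$ hides an absolute constant, and no higher order terms are neglected. We put $\ell=1+\log_2m$, where $m$ is the current number of equations.

**Theorem 2** *There is an absolute constant $C$ for which Algorithm 1 has the following properties, for every sequence of changes.*

*a) The start with $m_0$ equations costs $O(m_0n^2)$ flops. The first $t$ changes cost $O(tn^2\log2\bar m)$ flops in total, where $\bar m$ is the largest number of equations so far. Step 4 costs $O(n^2)$ flops. The storage is $O(mn+n^2\ell)$.*

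*b) Let $(A,b,\Sigma)$ be the current problem. If $m\ge n$ and $\eta:=Cn^{5/2}\ell^2\mathbf u\le1$, then Step 4 returns an $\hat x$ that satisfies (3) with*

$$\|\Delta A\|_F\le\eta\|A\|_F,\qquad \|\Delta b\|\le\eta\|b\|.$$

*c) If in addition $\mu(A)>\sqrt2\,\eta\|A\|_F$, then $\hat x$ is the unique minimizer of the perturbed ILS problem. If $\Sigma=I$, it is a minimizer without this assumption.*

The assumption in c) excludes only problems that are ill posed or nearly so, since a rank-one perturbation of norm $\mu(A)>0$ destroys (2). For $t=0$ the theorem gives the conclusion of [17], to all orders and with a bound polylogarithmic in $m$.

Without deletions, a simpler Algorithm 2 (Section 2) does not need to store the equations.

**Theorem 3** *Algorithm 2 accepts equations of either sign in any order. It uses $O(n^2)$ storage, and $O(n^2)$ flops in the worst case for each insertion and each solution. If $m\ge n$, $A$ has no zero column, and $\eta:=Cmn\mathbf u\le1$ for an absolute constant $C$, then $\hat x$ satisfies (3) with*

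$$\|\Delta Ae_j\|\le\eta\|Ae_j\|\quad(1\le j\le n),\qquad\|\Delta b\|\le\eta\|b\|.$$

*Part c) of Theorem 2 holds with this $\eta$.*

The exponent 2 in the cost is unlikely to be improvable. Assuming the online matrix-vector conjecture, even approximate least squares under insertions and deletions requires $n^{2-o(1)}$ amortized time [11].

Several ingredients are borrowed:

- The rotation schemes for one QR factorization are those of [9].
- Absorbing the error of the reduced system into the basis is the idea of [5], also used in [17].
- In exact arithmetic $M=R^{-T}A^T\Sigma AR^{-1}$ for nonsingular $R$. Quadratic-cost updates of such whitened matrices are the subject of [15].
- Trees of summaries are standard in dynamic algorithms [8], and the binary schedule is that of Bentley and Saxe [2].
- Sorting into geometrically growing blocks is familiar from priority queues [14] and from the folklore technique of undoing operations in priority order.

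Our contributions are the propagation of a deletion through a tree of reduced forms, the use of the sorted blocks to control rounding errors, and the error analysis.

## 2 Implementation details

**Nodes.** Each vertex of the tree has an *output* $(R,M,f)$ with $r$ rows. The output of a leaf is $(a^T,\sigma,\sigma\beta)$. The other vertices are called nodes. If the children of a node have outputs $(R_c,M_c,f_c)$, its *input* is

$$X=\operatorname{stack}(R_c),\qquad W=\operatorname{diag}(M_c),\qquad g=\operatorname{stack}(f_c).$$

Let $d$ be the number of rows of $X$. We will always have $d\le8n$, and empty nodes are allowed. Between operations, $r=\min(d,n)$ and $R$ is upper trapezoidal.

The node stores a $d\times d$ matrix $P$, whose first $r$ columns we denote by $P_1$. Its *residuals* are

$$E_1=P^TP-I,\qquad E_2=P^TX-\begin{bmatrix}R\\0\end{bmatrix},\qquad E_3=P_1^TWP_1-M. \tag{4}$$

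They vanish in exact arithmetic. The computed $M$ need not be symmetric. The vector $f$ is never updated. It is recomputed as $fl(P_1^Tg)$ after the node has changed.

All rotations act on two adjacent indices, and an annihilated entry is set to exactly zero. An *output rotation* is a plane rotation $G$ on two indices not exceeding $r$, applied as

$$P\leftarrow PG,\qquad R\leftarrow G^TR,\qquad M\leftarrow G^TMG.$$

We use four operations.

*Build.* Compute $P$ and $R$ by the Givens QR factorization of $X$, and form $M=fl(P_1^T(WP_1))$. This costs $O(n^3)$ flops.

*Append.* To give a parentless node a new leaf as its first child, set

$$P\leftarrow\operatorname{diag}(1,P),\qquad R\leftarrow\begin{bmatrix}a^T\\R\end{bmatrix},\qquad M\leftarrow\operatorname{diag}(\sigma,M),\qquad r\leftarrow r+1.$$

Then $R$ is upper Hessenberg, and $r-1$ output rotations make it trapezoidal. If $r=n+1$, the last row of $R$ is zero. In that case drop it, drop the last row and column of $M$, and set $r=n$. The cost is $O(n^2)$.

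*Extend.* To create a node whose children are an existing node and some leaves, set $P=I$, copy the output of the existing node, and Append the leaves one at a time. If there is no existing node, start from an empty one.

*Delete.* To delete a leaf, visit its ancestors from the bottom up. At each one, let $i$ be the input index of the first output row of the child on the path, and perform the following steps.

1. Respond to the moves that this child made in its steps 2 and 3.
   - If it enlarged its output, $X$ has gained a zero row. Give $P$ a new row in that position and a new last column, both zero except for a 1 where they meet.
   - For each of its output rotations $G$, replace the corresponding two rows of $P$ by $G^T$ times these rows.
2. If $d>r$, annihilate $P_{i,d},\dots,P_{i,r+2}$ by rotating columns of $P$ with index greater than $r$. Then *enlarge* the output: increase $r$ by one, add a zero last row to $R$, and border $M$ with the last row and column of $P_1^TWP_1$, computed by matrix-vector products.
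3. Annihilate $P_{i,r},\dots,P_{i,2}$ by output rotations.

Row $i$ of $P$ is now a multiple of $e_1^T$, and $R$ is upper Hessenberg. When the root has been treated, perform the following step at all these nodes at once.

4. Remove the leaf. Remove row $i$ and column 1 of $P$, the first row of $R$, and the first row and column of $M$.

Input index $i$ disappears in step 4 because the child has lost its first output row. The new $R$ is upper trapezoidal. A node enlarges only when $r=n$, and then its parent also has $r=n$, so $r=\min(d,n)$ is restored everywhere. The cost is $O(n^2)$ flops per node.

**Factoring $M$.** Certain nodes, called *spine nodes*, also store a matrix $U$ and an upper triangular $T$ with residuals

$$E_4=U^TU-I,\qquad E_5=U^TM-T. \tag{5}$$

Build computes them by the Givens QR factorization of $M$, and Extend copies them. Afterwards they follow the changes of $M$ as below. To *retriangularize* means to remove the subdiagonal of $T$ by rotations $T\leftarrow H^TT$, $U\leftarrow UH$.

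- When $M\leftarrow\operatorname{diag}(\sigma,M)$, set $U\leftarrow\operatorname{diag}(\sigma,U)$ and $T\leftarrow\operatorname{diag}(1,T)$.
- When $M\leftarrow G^TMG$, set $U\leftarrow G^TU$ and $T\leftarrow TG$. Retriangularize with one rotation.
- When $M$ gains a last column $c$ and then a last row $w^T$, set
$$T\leftarrow\begin{bmatrix}w^T\\ [\,T\ \ fl(U^Tc)\,]\end{bmatrix},\qquad U\leftarrow\begin{bmatrix}0&U\\1&0\end{bmatrix},$$
and retriangularize.
- When $M$ loses row and column $j$, reduce row $j$ of $U$ to a multiple of $e_1^T$, from right to left, by rotations $U\leftarrow UH$, $T\leftarrow H^TT$. Remove row $j$ and column 1 of $U$, remove row 1 and column $j$ of $T$, and retriangularize.

An Append or Delete thus still uses $O(n)$ rotations and $O(n^2)$ flops per node.

**Blocks.** The block $B_j$ is re-formed exactly when $2^j$ divides $t$. Call it *active* if it was nonempty when last formed. Let $\nu(B_j)$ be the Frobenius norm of the rows $a^T$ that it contained at that time, including those deleted since. The next lemma is the reason for Step 2.

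**Lemma 4** *After every change the following hold.*

*a) $|B_0|+\dots+|B_j|\le6\cdot2^j$ for all $j$.*

*b) If $B_j$ is active, then $2^j\le m$.*

*c) If every weight is within a factor 2 of $\|a\|^2$, then $\sum_j\nu(B_j)^2\le49\|A\|_F^2$.*

**Proof.** At the last multiple of $2^{j+1}$, the blocks $B_0,\dots,B_j$ received only ranks up to $2^{j+2}$. Since then their union has grown only by insertions, of which there were fewer than $2^{j+1}$. This proves a).

The block $B_0$ has just been formed, so b) holds for it and $\nu(B_0)\le\|A\|_F$. Let $B_j$ be active with $j\ge1$. When it was formed, the pool contained $2^{j+1}$ equations at least as heavy as all its members. Fewer than $2^j$ changes have occurred since, so at least $2^j$ of those equations are still present. This proves b).

Let $\omega_1\ge\dots\ge\omega_m$ be the current weights. We have just seen that every original member of $B_j$ has weight at most $\omega_{2^j}$. By a), $\nu(B_j)^2\le12\cdot2^j\omega_{2^j}$. Since $2^{j-1}\omega_{2^j}\le\sum_{2^{j-1}<i\le2^j}\omega_i$,

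$$\sum_{j\ge1}\nu(B_j)^2\le24\sum_i\omega_i\le48\|A\|_F^2.\qquad\square$$

**The tree.** Let $k_0$ be the least integer with $2^{k_0}\ge n$. Call $B_j$ *small* if $j<k_0$ and *large* otherwise.

Each active block $B_j$ has a spine node $v_j$. The spine node of the next active block of higher index, if there is one, is a child of $v_j$. The root is the spine node of lowest index. The remaining children of $v_j$ are as follows.

- If $B_j$ is small, they are the equations of $B_j$.
- If $B_j$ is large, there is one, the top node of the *block tree* of $B_j$. To form this tree, split $B_j$ into $\lceil|B_j|/n\rceil$ groups of at most $n$ equations, make each group the children of a node, and join these nodes by a balanced binary tree.

By Lemma 4, a path in the block tree has at most $j+4$ nodes, and the whole tree has height at most $2\ell+3\le5\ell$. Also $d\le7n$ between operations, and $d\le7n+1$ during them.

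Step 3 discards the nodes of the re-formed blocks and then proceeds as follows.

a) Build the block trees of the re-formed active large blocks, from the bottom up.

b) If $k\ge k_0$, consider each remaining active large block $B_j$. Every node of its block tree that has taken part in at least $n(j+1)$ deletions since its last Build is *due*. Build the due nodes and their ancestors in the block tree again, from the bottom up. Then Build the spine nodes of all active large blocks, in order of decreasing index.

c) Create the spine nodes of the re-formed active small blocks by Extend, in order of decreasing index.

d) Recompute $f$, from the bottom up, at every node that is new or has changed.

Whenever a node is built or created, so are all its ancestors. At other times its children change only through Delete.

**Step 4.** If $R=0$ at the root, return $\hat x=0$. Otherwise make temporary copies $T_*$ and $R_*$ of $T$ and $R$. In $T_*$, replace each zero diagonal entry by $\mathbf u$. In $R_*$, replace each zero diagonal entry by $\mathbf u$ times the largest modulus in its column, or in $R$ if that column is zero. Then compute

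$$z=U^Tf,\qquad T_*y=z,\qquad R_*x=y.$$

**Algorithm 2** (insertions only). Use a single spine node, initially empty, and store only $R,M,f,U,T$. Insert an equation by Append, omitting the operations on $P$. Update $f$ by prefixing $\sigma\beta$, applying the transposed output rotations, and dropping the last entry when $R$ drops its last row. Solve by Step 4.

The cost and storage claims of Theorem 3 are immediate. We now count the cost of Algorithm 1.

**Proof of Theorem 2a).**

*Step 1.* A deletion visits $O(\log2\bar m)$ nodes at $O(n^2)$ flops each. A weight costs $O(n)$ flops.

*Step 2.* Repeated linear-time selection takes $O(\min(\bar m,2^k))$ comparisons. Over $t$ changes this sums to $O(t\log2\bar m)$.

*Step 3.* Constructing the nodes of an active block $B_j$ costs $O(2^jn^2)$ flops. Indeed, a small block needs one copy and $O(2^j)$ Appends, and a large block has $O(2^j/n)$ nodes. The block is re-formed $\lfloor t/2^j\rfloor$ times, and only indices with $2^j\le\bar m$ contribute. The total is $O(tn^2\log2\bar m)$.

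A due node in $B_j$ causes $O((j+1)n^3)$ flops in its block tree. We charge this to the $n(j+1)$ deletion visits that made it due, at $O(n^2)$ flops per visit. The large spine nodes cost $O(n^3\log2\bar m)$ flops once every $2^{k_0}\ge n$ changes. Recomputing $f$ costs $O(n^2)$ flops per affected node.

*Step 4.* This takes one matrix-vector product and two triangular solves.

Summing $O(2^jn^2)$ over $2^j\le m_0$ gives the cost of the start. Each node occupies $O(n^2)$ words, and there are $O(m/n+\ell)$ nodes. $\square$

| Method | Problems | Flops per change and solution | Error guarantee |
|---|---|---|---|
| Restart of [5] or [17] | ILS | $O(mn^2)$ | backward, current data |
| Triangular downdating [16] | definite at each step | $O(n^2)$ | relational |
| Stored orthogonal factor [9, 6] | $\Sigma=I$ | $O(m^2)$ or $O(mn)$ | involves earlier data |
| Algorithm 1 | ILS | $O(n^2\log2\bar m)$, amortized | backward, current data |
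| Algorithm 2 | ILS, insertions only | $O(n^2)$ | columnwise backward |

Table 1: Methods for a sequence of problems.

## 3 Error analysis

All stored quantities are now the computed ones. Put $\epsilon=n^{3/2}\mathbf u$. We use three standard facts, valid when $n\mathbf u$ is below an absolute constant [10, Lemmas 19.7 and 19.8, Section 3.5, Theorem 8.5].

- **(F1)** To a computed rotation corresponds the exact rotation $G$ that annihilates the intended entry. Applying the computed rotation to any pair $z$ gives $G^Tz$ with an error of norm $O(\mathbf u)\|z\|$. This remains true when the annihilated entry is set to zero. If the defining pair is zero, we take $G=I$.
- **(F2)** If $B$ has $O(n)$ rows and columns, then $\|fl(Bz)-Bz\|=O(n\mathbf u)\|B\|_F\|z\|=O(\epsilon)\|B\|\|z\|$.
- **(F3)** Substitution with a nonsingular triangular $B$ of order $n$ solves exactly a system with matrix $B+\Delta B$, where $|\Delta B|\le2n\mathbf u|B|$ entrywise.

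We need three auxiliary results. The first is a nonasymptotic version of the argument in [5, 17], and its first step is the symmetrization of [4].

**Lemma 5** *Let $Z$ have orthonormal columns, and suppose that*

$$(Z^T\Sigma Z+F)y=Z^T\Sigma b+s,\qquad\|F\|\le\zeta\le\tfrac12,\qquad\|s\|\le\zeta\|b\|.$$

*Then $\tilde Z^T\Sigma(\tilde Zy-\tilde b)=0$ for some $\tilde Z$ and $\tilde b$ with $\|\tilde Z-Z\|\le\zeta$ and $\|\tilde b-b\|\le4\zeta\|b\|$.*

**Proof.** There is a symmetric $F_0$ with $F_0y=Fy$ and $\|F_0\|\le\zeta$. If $Fy=0$, take $F_0=0$. Otherwise take $\|Fy\|/\|y\|$ times a symmetric orthogonal matrix that maps $y/\|y\|$ to $Fy/\|Fy\|$.

Let $K=Z^T\Sigma Z$, so that $\|K\|\le1$. The map $S\mapsto(F_0-SKS)/2$ sends the symmetric matrices of norm at most $\zeta$ into themselves, with Lipschitz constant $\zeta$. Let $S$ be its fixed point, and set

$$\tilde Z=Z+\Sigma ZS,\qquad\tilde b=b+\Sigma Zw,\qquad w=(I+SK)^{-1}(s-SZ^Tb).$$

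Then $\|w\|\le4\zeta\|b\|$. Since $\Sigma^2=I$,

$$\tilde Z^T\Sigma\tilde Z=K+2S+SKS=K+F_0,$$

$$\tilde Z^T\Sigma\tilde b=Z^T\Sigma b+SZ^Tb+(I+SK)w=Z^T\Sigma b+s.\qquad\square$$

The *life* of a node is the period since its last Build or its creation by Extend. We regard a child's move and its parent's response as one elementary step.

**Lemma 6** *There is an absolute constant $C_1$ with the following property. Let $N\ge n$ and $C_1N\epsilon\le1$. Suppose that a node has undergone at most $N$ Appends and Deletes in its life, and that $\|W\|\le2$ and $\|X\|_F\le2\nu$ held throughout. Then, after every elementary step,*

$$\|E_1\|\le C_1N\epsilon,\qquad\|E_2\|_F\le C_1N\epsilon\,\nu,\qquad\|E_3\|\le C_1N\epsilon.$$

**Proof.** We use induction on the elementary steps. While the bounds hold, (4) gives $\|P\|^2\le2$, $\|R\|_F\le4\nu$ and $\|M\|\le5$. Two rows or columns of a matrix $B$ have Frobenius norm at most $\sqrt2\|B\|$. By (F1), one rotation therefore commits errors of Frobenius norm $O(\mathbf u)$ in $P$, $M$ and $W$, and $O(\mathbf u\nu)$ in $R$ and $X$. We examine each kind of step.

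*Rotations.* Performed exactly, an output rotation gives

$$E_1\leftarrow G^TE_1G,\qquad E_2\leftarrow G^TE_2,\qquad E_3\leftarrow G^TE_3G.$$

A rotation of columns of $P$ beyond $r$ acts in the same way on $E_1$ and $E_2$, because the corresponding rows of $\left[\begin{smallmatrix}R\\0\end{smallmatrix}\right]$ are zero. It does not affect $E_3$. A child's rotation and the response replace $X,W,P$ by $G^TX,\ G^TWG,\ G^TP$, which leaves all three residuals unchanged. So in each case rounding adds at most $O(\mathbf u)$, $O(\mathbf u\nu)$ and $O(\mathbf u)$ to the three norms.

*A new leaf.* All three residuals are padded with zeros.

*Enlargement of a child.* The new row of $X$ is zero, so $E_1$ and $E_2$ are padded with zeros. The new row of $P_1$ is zero, so $E_3$ is unchanged.

*Enlargement of the node.* The matrices $E_1$ and $E_2$ are unchanged. By (F2), $E_3$ gains a row and a column of norm $O(\epsilon)$.

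*Dropping the zero row in Append.* The matrix $E_3$ is replaced by a submatrix, and the other two are unchanged.

*Step 4 of Delete.* With input index $i$ written first,

$$P=\begin{bmatrix}\rho&0\\ *&P'\end{bmatrix},$$

and the zero block is exact. Let primes denote the matrices after the removal. Then

$$P'^TP'=(P^TP)_{2:,2:},\qquad P'^TX'=(P^TX)_{2:,:},\qquad P_1'^TW'P_1'=(P_1^TWP_1)_{2:,2:}.$$

Thus each residual is replaced by a submatrix, and no norm increases.

An Append or Delete contains $O(n)$ rotations and at most one enlargement of the node. It therefore adds $O(\epsilon)$, $O(\epsilon\nu)$ and $O(\epsilon)$ to the three norms.

Extend begins with zero residuals. Build begins with $P=I$ and $R=X$, applies $O(n^2)$ rotations, and forms $M$ with error $O(\sqrt n\,\epsilon)$. By the same induction, it leaves residuals $O(n\epsilon)$, $O(n\epsilon\nu)$ and $O(n\epsilon)$. Adding these contributions proves the lemma. $\square$

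**Lemma 7** *Suppose that $(U,T)$ arose from a Build or an empty node through $N$ Appends and Deletes, with any number of copies in between, and that $\|M\|\le2$ throughout. Then*

$$\|E_4\|+\|E_5\|=O((n+N)\epsilon).$$

*If it arose from an empty node through Appends alone, the bound is $O(Nn\mathbf u)$. In each case we assume that the quantity inside $O(\cdot)$ is below a suitable absolute constant.*

**Proof.** While the residuals (5) have norm at most 1, both $\|U\|$ and $\|T\|$ are $O(1)$. Performed exactly, each rotation multiplies the residuals by orthogonal matrices or leaves them unchanged, and rounding adds $O(\mathbf u)$.

Copying changes nothing. Prefixing $\sigma$ or adding the row $w^T$ pads the residuals with zeros. Adding the column $c$ gives $E_5$ a new column of norm $O(\epsilon)$, by (F2). A removal replaces the residuals by submatrices, as in Lemma 6, because the removed row of $U$ is an exact multiple of $e_1^T$.

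Finally, Build uses $O(n^2)$ rotations, Append uses $O(n)$ rotations, and Delete uses $O(n)$ rotations and at most one new column. $\square$

**Proof of Theorem 2b) and c).** By taking $C$ large, we may assume that $n^{5/2}\ell^2\mathbf u$ is below any required absolute constant. In particular the weights are accurate enough for Lemma 4c). We consider only the nodes of the current tree. The life of each of them is contained in the lives of its child nodes.

*Length of a life.* Part b) of Step 3 is performed every $2^{k_0}<2n$ changes. Hence:

- a node in the block tree of $B_j$ has undergone at most $n(j+3)$ Deletes;
- the spine node of a large block has undergone fewer than $2n$ Deletes;
- the spine node of a small block has undergone fewer than $6n$ Appends and fewer than $n$ Deletes.

By Lemma 4b), we can use $N=7n\ell$ for every node. Put $\delta=2C_1N\epsilon$. Then $\ell\delta=O(n^{5/2}\ell^2\mathbf u)$, and we may assume $(1+\delta)^{5\ell}\le2$.

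*Norms.* For the analysis, imagine that a deleted leaf stays in place until its block is re-formed. In this augmented tree, let $h_v\le5\ell$ be the height of a vertex $v$, and let $\nu_v$ be the Frobenius norm of the rows $a^T$ below it. Then $\sum_c\nu_c^2\le\nu_v^2$ for the children present at any moment of the life of $v$. By Lemma 4c),

$$\nu_{\rm root}\le7\|A\|_F. \tag{6}$$

We claim that, throughout the life of $v$,

$$\|R_v\|_F\le(1+\delta)^{h_v}\nu_v,\qquad\|M_v\|\le(1+\delta)^{h_v}. \tag{7}$$

This is clear for leaves, deleted or not. If it holds for the children of $v$, then

$$\|X\|_F\le(1+\delta)^{h_v-1}\nu_v\le2\nu_v,\qquad\|W\|\le(1+\delta)^{h_v-1}\le2.$$

So Lemma 6 applies with $\nu=\nu_v$. It gives

$$\|R_v\|_F\le(1+\tfrac\delta2)\|X\|_F+\tfrac\delta2\nu_v,\qquad\|M_v\|\le(1+\tfrac\delta2)\|W\|+\tfrac\delta2,$$

and (7) follows. Consequently Lemma 6 applies to every node.

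*An exact basis.* At a node $v$, let $Q$ be the orthogonal polar factor of the current $P$, and let $Q_1$ be its first $r$ columns. Since $|\tau-1|\le|\tau^2-1|$ for each singular value $\tau$ of $P$, we have $\|Q-P\|\le\|E_1\|$. By Lemma 6, and by (F2) for $f=fl(P_1^Tg)$, there is an absolute constant $C_2$ such that

$$\|X-Q_1R\|_F\le C_2\delta\nu_v,\quad\|Q_1^TWQ_1-M\|\le C_2\delta,\quad\|Q_1^Tg-f\|\le\tfrac12C_2\delta\|g\|. \tag{8}$$

Let $A_v,b_v,\Sigma_v$ be the data of the equations now present below $v$, in leaf order. Define $Z_v=1$ at a leaf and $Z_v=\operatorname{diag}(Z_c)\,Q_1$ at a node. Each $Z_v$ has orthonormal columns, and

$$\begin{aligned}
A_v-Z_vR_v&=\operatorname{stack}(A_c-Z_cR_c)+\operatorname{diag}(Z_c)(X-Q_1R_v),\\
Z_v^T\Sigma_vZ_v-M_v&=Q_1^T\operatorname{diag}(Z_c^T\Sigma_cZ_c-M_c)\,Q_1+(Q_1^TWQ_1-M_v),\\
Z_v^T\Sigma_vb_v-f_v&=Q_1^T\operatorname{stack}(Z_c^T\Sigma_cb_c-f_c)+(Q_1^Tg-f_v).
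\end{aligned}$$

Assume $5C_2\ell\delta\le1$. Induction on the height, using (8), bounds the three left sides by

$$C_2h_v\delta\,\nu_v,\qquad C_2h_v\delta,\qquad C_2h_v\delta\,\|b_v\|,$$

the first in the Frobenius norm. For the third, note that the bounds at the children imply $\|g\|\le2\|b_v\|$.

At the root, $R$ is $n\times n$ because $m\ge n$. With (6) we obtain a matrix $Z$ with orthonormal columns such that

$$\|A-ZR\|_F\le\xi\|A\|_F,\qquad\|Z^T\Sigma Z-M\|\le\xi,\qquad\|Z^T\Sigma b-f\|\le\xi\|b\|, \tag{9}$$

where $\xi=35C_2\ell\delta$. We may assume $\xi\le\frac12$. Only the current data occur in (9).

*The factors of $M$.* Trace the pair $(U,T)$ at the root backward through its copies. Its history starts at the last multiple of $2^{k_0}$ or later, with a Build or an empty node. It passes through the lives of current spine nodes in order of decreasing index.

This history contains at most $\sum_{j<k_0}6\cdot2^j<12n$ Appends. It contains at most one Delete per change, hence fewer than $2n$ Deletes. By (7), $\|M\|\le2$ throughout. Lemma 7 now gives

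$$\|E_4\|+\|E_5\|=O(n\epsilon)=O(\xi). \tag{10}$$

*The solution.* If $R=0$, then (9) forces $A=0$, and (3) holds with no perturbation. Otherwise, by (F2) and (F3),

$$(T+\Delta T)\hat y=U^Tf+\Delta z,\qquad\tilde R\hat x=\hat y.$$

Including the changes to zero diagonal entries, the perturbations satisfy

$$\|\Delta T\|=O(\epsilon),\qquad\|\Delta z\|=O(\epsilon)\|f\|,\qquad\|\tilde R-R\|_F=O(n\mathbf u)\|R\|_F.$$

Substitute $T=U^TM-E_5$ and multiply by $U^{-T}$, whose norm is at most 2 by (10). This gives

$$\bigl(M+U^{-T}(\Delta T-E_5)\bigr)\hat y=f+U^{-T}\Delta z.$$

By (9) and (10), this is the hypothesis of Lemma 5 with $\zeta=O(\xi)$. Take $\tilde Z$ and $\tilde b$ from that lemma, and put $\tilde A=\tilde Z\tilde R$. Then

$$\tilde A^T\Sigma(\tilde A\hat x-\tilde b)=\tilde R^T\tilde Z^T\Sigma(\tilde Z\hat y-\tilde b)=0,$$

which is (3). Moreover, $\|\tilde b-b\|\le4\zeta\|b\|$ and

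$$\tilde A-A=(ZR-A)+Z(\tilde R-R)+(\tilde Z-Z)\tilde R. \tag{11}$$

Since $\|R\|_F\le2\|A\|_F$ by (9), it follows that $\|\tilde A-A\|_F=O(\xi)\|A\|_F$. As $\xi=O(n^{5/2}\ell^2\mathbf u)$, part b) is proved.

For a unit vector $x$ we have $\|\Delta A_+x\|+\|\Delta A_-x\|\le\sqrt2\|\Delta A\|$. Hence

$$\mu(A+\Delta A)\ge\mu(A)-\sqrt2\,\eta\|A\|_F.$$

If the right side is positive, the perturbed problem satisfies (2), and (3) identifies its unique minimizer. If $\Sigma=I$, every solution of the normal equation is a minimizer. This proves c). $\square$

**Proof of Theorem 3.** Define $Z$ alongside the computation. At each Append, replace $Z$ by $\operatorname{diag}(1,Z)$, multiply it by the exact rotations of (F1), and drop its last column if $R$ drops its last row. The columns of $Z$ remain orthonormal.

Consider the errors $A-ZR$, $Z^T\Sigma Z-M$ and $Z^T\Sigma b-f$ for the equations received so far. A new equation pads them with zeros. Dropping the zero row leaves the first unchanged and replaces the others by submatrices. A rotation adds at most $O(\mathbf u)\|Re_j\|$ to the norm of column $j$ of the first, $O(\mathbf u)\|M\|$ to the norm of the second, and $O(\mathbf u)\|f\|$ to the norm of the third.

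No equation is deleted, so the norms of $b$ and of the columns of $A$ never decrease. By induction over the at most $mn$ rotations,

$$\|Re_j\|\le2\|Ae_j\|,\qquad\|M\|\le2,\qquad\|f\|\le2\|b\|$$

hold throughout, and (9) holds with $\xi=O(mn\mathbf u)$. Its first inequality holds for each column separately. In particular, $R$ has no zero column.

Lemma 7 gives $\|E_4\|+\|E_5\|=O(mn\mathbf u)$, and $\epsilon\le mn\mathbf u$ because $m\ge n$. The preceding analysis of Step 4 therefore applies. Here $\|(\tilde R-R)e_j\|=O(n\mathbf u)\|Re_j\|$, so (11) gives the columnwise bound. Part c) follows as before. $\square$

## 4 Conclusion

The backward stability known for one ILS problem can be kept through arbitrarily many insertions and deletions of equations. The amortized cost of a change is within a logarithmic factor of that of triangular downdating. The error bound refers only to the equations present, and the intermediate problems may be indefinite or rank deficient.

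The gain is for sequences of problems. We do not claim a smaller flop count than [17] for an isolated problem, and we have not optimized the constants. We leave open whether the cost bound of Theorem 2 can be made worst-case, and whether its error bound can be made columnwise in the presence of deletions.
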